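# Convergence rate of range-tightened McCormick relaxations with nonsmooth factors

Claude

*Autonomous unpublished manuscript*

**Abstract** The rules of Bompadre and Mitsos (J Glob Optim 52:1–28, 2012) guarantee quadratic pointwise convergence of McCormick relaxations for smooth factors, but only linear convergence in the presence of absolute values, maxima or minima. These rules are sharpened for relaxations that use the envelopes of the univariate functions together with tight range bounds. On boxes, one linearization of each factor at the midpoint provides such bounds. For Lipschitz univariate functions, the relaxation gap on each host set is shown to be at most a constant times the largest envelope gap of the factors. If the univariate functions are differences of Lipschitz convex functions, the convergence is quadratic in the mean and at almost every point. No larger class of continuous univariate functions admits quadratic mean convergence. For the same class and $n$ variables, a gap of $\varepsilon$ is reached with $O(\varepsilon^{-n/2})$ polytopes, or by bisection with $O(\varepsilon^{-\max\{n/2,\,n-1\}})$ boxes. Both exponents are optimal. Examples show that natural interval extensions do not suffice as range bounds.

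**Keywords** Global optimization · McCormick relaxation · Convergence order · Nonsmooth functions · Convex envelope · Bound tightening

## 1 Introduction

Branch-and-bound methods for nonconvex programs subdivide the domain until convex relaxations are accurate enough to discard the pieces. Their cost therefore depends on how fast the relaxation error decreases with the size of the host set [8]. For factorable functions, the relaxations of McCormick [15] are a standard choice.

Bompadre and Mitsos [2, Theorems 3, 4 and 8] determined how the pointwise convergence order propagates through these relaxations. For Lipschitz factors and range bounds of first order, a sum has order $\min\{\gamma_1,\gamma_2\}$, a product has order $\min\{\gamma_1,\gamma_2,2\}$, and a composition $F\circ f$ has order $\min\{\gamma_f,\gamma_F\}$. The analysis was carried over to McCormick–Taylor models in [3]. Najman and Mitsos [17] extended it to the multivariate relaxations of [21] and refined it by means of range orders. Under smoothness assumptions, quadratic convergence is also known for differentiable McCormick relaxations [12] and superposition relaxations [23].

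These results draw their pointwise order from the outer function $F$, considered on its own. For $F(x)=|x|$ even the envelopes have $\gamma_F=1$. The resulting linear bound cannot distinguish a host set on which the composite function has a kink from one on which it has none.

This article replaces the error of the outer function by the error of the envelopes of the composite function, which no relaxation can avoid. The replacement is valid when the overestimation of each range is bounded by a multiple of the corresponding relaxation gap. The subgradient heuristic of Najman and Mitsos [18], applied once at the midpoint of a box, has this property. For relaxations built from such range bounds and from univariate envelopes, the following is proved.

1. For Lipschitz univariate functions, the largest relaxation gap of the factors is within a constant of their largest envelope gap on every host set (Theorem 3). This determines the joint convergence order of the factors exactly. A version with sharp exponents holds for Hölder continuous functions.
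2. For differences of Lipschitz convex functions, including $|x|$ and $\max\{x,0\}$, the convergence is quadratic in the mean and almost everywhere (Theorem 5). No assumption is made on the number or position of the kinks.
3. For the same class, a gap of $\varepsilon$ is reached with $O(\varepsilon^{-n/2})$ polytopes, as in the smooth case, or with $O(\varepsilon^{-\max\{n/2,n-1\}})$ boxes (Theorems 6 and 7). Linear convergence gives only $O(\varepsilon^{-n})$.

McCormick gaps have been compared with envelope gaps before for bilinear and multilinear functions [1,13]. The comparison here covers general factorable functions but involves all intermediate factors. Proposition 3 shows that a polynomial-time method cannot dispense with them unless P = NP.

Sections 2 and 3 collect definitions and introduce tight range bounds. Section 4 contains the new rules and the main theorem. Quadratic convergence for nonsmooth factors is proved in Sect. 5, and host sets are counted in Sect. 6. Section 7 gives examples on sharpness, and Sect. 8 concludes.

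## 2 Basic concepts

Throughout, $Z\subset\mathbb R^n$ is a compact box whose shortest edge has length $D>0$. A *host set* is a nonempty compact convex set $Y\subset Z$. Its Euclidean diameter is $w(Y)$, and its image under a continuous function $h$ is $\bar h(Y)$.

**Definition 1** (*Relaxations and Gaps*) Let $h$ be continuous on a nonempty compact convex set $Y$. *Relaxations* of $h$ are a convex function $h^u$ and a concave function $h^o$ with $h^u\le h\le h^o$ on $Y$. Their *gap* is
$$\delta_h(Y)=\sup_{z\in Y}\,\bigl(h^o(z)-h^u(z)\bigr).$$
The *envelope gap* $e(h,Y)$ is the gap of the convex and concave envelopes of $h$ on $Y$. Thus $e(h,Y)\le\delta_h(Y)$ for all relaxations.

**Definition 2** (*Range Bound*) A *range bound* of $h$ on $Y$ is an interval $T=[a,b]\supset\bar h(Y)$. Its *excess* is its Hausdorff distance from $\bar h(Y)$,
$$\rho_h(Y)=\max\Bigl\{\min_Y h-a,\ b-\max_Y h\Bigr\}.$$

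**Definition 3** (*Factorable Function*) A *factorization* of $g:Z\to\mathbb R$ is a list of *factors* $v_1,\dots,v_m=g$ on $Z$, with compact intervals $X_j\supset\bar v_j(Z)$. For $j\le n$, $v_j(z)=z_j$. Each later factor is

- a sum $v_j=\alpha v_i+\beta v_k+\kappa$ with real coefficients,
- a product $v_j=v_iv_k$, or
- a composition $v_j=F_j\circ v_i$ with a continuous *univariate function* $F_j:X_i\to\mathbb R$,

where $i,k<j$.

Maxima and minima are included through $\max\{x,y\}=(x+y+|x-y|)/2$.

## 3 Convergence rate of estimators

A *scheme* assigns relaxations of $h$ to each member of a family of host sets that includes all boxes in $Z$. Statements about a scheme refer to the host sets of its family.

**Definition 4** (*Convergence Orders*) A scheme has *pointwise convergence of order $\gamma$* if there is a constant $\tau$ with $\delta_h(Y)\le\tau w(Y)^\gamma$ for all $Y$. It has *mean convergence of order $\gamma$* if there is a constant $\tau$ with
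$$\sum_{k}\frac{\operatorname{vol}Y_k}{\operatorname{vol}Z}\,\delta_h(Y_k)\le\tau\max_k w(Y_k)^\gamma$$
for all finite collections of host sets with pairwise disjoint interiors.

For boxes the first notion is equivalent to [2, Definition 10]. The Hausdorff distance between $\bar h(Y)$ and $[\inf h^u,\sup h^o]$ is at most $\delta_h(Y)$, so every upper bound on the gap also applies in the Hausdorff metric.

**Lemma 1** *Let $h$ and $\tilde h$ be continuous on a compact convex set $Y$.*

(a) *For $p,p'\in Y$ and $t\in[0,1]$,*
$$|h((1-t)p+tp')-(1-t)h(p)-th(p')|\le e(h,Y).$$

(b) $e(h,Y)\le e(\tilde h,Y)+2\max_Y|h-\tilde h|$.

(c) *If $Q$ is compact and convex and $A:Q\to Y$ is affine, then $e(h\circ A,Q)\le e(h,Y)$.*

(d) *If $\ell\le h\le\ell+\eta$ on $Y$ for an affine function $\ell$, then $e(h,Y)\le\eta$.*

*Proof* In (a), the function value and the chord value both lie between the values of the two envelopes. For (b), shift the envelopes of $\tilde h$ down and up by $\max_Y|h-\tilde h|$. For (c), compose the envelopes of $h$ with $A$. In (d), $\ell$ and $\ell+\eta$ are relaxations. □

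**Definition 5** (*Tight Range Bound*) Given relaxations of $h$ on $Y$, a range bound is *$K$-tight* if $\rho_h(Y)\le K\delta_h(Y)$.

The interval $[\inf h^u,\sup h^o]$ is $1$-tight, but it requires two convex programs. The next lemma shows that one linearization is enough. The related fact that subtangents inherit quadratic convergence appears in Cao et al. [6].

**Lemma 2** *Let $c\in Y$ and $s>0$ satisfy $c-(z-c)/s\in Y$ for all $z\in Y$. Let $\ell^u\le h^u$ and $\ell^o\ge h^o$ be affine functions on $Y$, with equality at $c$. Then every range bound contained in $[\min_Y\ell^u,\max_Y\ell^o]$ is $(1+s)$-tight.*

*Proof* The affine function $d=\ell^o-\ell^u$ is nonnegative on $Y$, and $d(c)\le\delta_h$. For $z\in Y$ and $z'=c-(z-c)/s$,
$$d(z)\le d(z)+s\,d(z')=(1+s)d(c)\le(1+s)\delta_h.$$
Since $\ell^u\le h\le\ell^o$, both affine functions are within $(1+s)\delta_h$ of $h$ on $Y$. □

Such a point $c$ is in the relative interior of $Y$, so $\ell^u$ and $\ell^o$ exist. The midpoint of a box has $s=1$, which gives $K=2$. We call the resulting intervals *midpoint bounds*. They are those of [18] with one iteration, and subgradient propagation [16] yields them for all factors in $O(nm)$ operations, given the univariate envelopes. For an arbitrary host set the centroid satisfies the hypothesis with $s=n$ [4], which gives $K=n+1$.

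## 4 McCormick relaxations

In Sects. 4.1–4.3 the host set $Y$ is fixed. Each argument of an operation comes with relaxations of gap $\delta$ and a range bound $T=[a,b]$ of excess $\rho$. As in [20], its relaxations $h^u,h^o$ are replaced by $\max\{h^u,a\}$ and $\min\{h^o,b\}$ before use. They then take values in $T$ and have gap at most $\delta$.

### 4.1 Relaxation of sum of two functions

The function $g=\alpha g_1+\beta g_2+\kappa$ is relaxed term by term, with the two relaxations exchanged when a coefficient is negative. Hence
$$\delta_g\le|\alpha|\delta_1+|\beta|\delta_2.\tag{1}$$

### 4.2 Relaxation of product of two functions

For $a\in\mathbb R$ write $[ag_i]^u=\min\{ag_i^u,ag_i^o\}$ and $[ag_i]^o=\max\{ag_i^u,ag_i^o\}$.

**Proposition 1** (Relaxation of Products) [15; 2, Proposition 3] *If $T_i=[a_i,b_i]$ is a range bound of $g_i$ for $i=1,2$, then $g=g_1g_2$ has the relaxations*
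$$\begin{aligned}
g^u&=\max\bigl\{[a_2g_1]^u+[a_1g_2]^u-a_1a_2,\ [b_2g_1]^u+[b_1g_2]^u-b_1b_2\bigr\},\\
g^o&=\min\bigl\{[a_2g_1]^o+[b_1g_2]^o-b_1a_2,\ [b_2g_1]^o+[a_1g_2]^o-a_1b_2\bigr\}.
\end{aligned}$$

The gap of these relaxations contains the term $w(T_1)w(T_2)/2$. To compare it with the envelope gap of $g$, we need two points between which both factors vary substantially.

**Lemma 3** *Let $S\subset\mathbb R^2$ be nonempty and compact, with coordinate projections of diameters $R_1$ and $R_2$. Then there are $(x,y),(x',y')\in S$ with $|x-x'|\,|y-y'|\ge R_1R_2/5$.*

*Proof* We may assume $R_1R_2>0$ and rescale so that the smallest box containing $S$ is $[0,1]^2$. Let $\lambda$ be the largest such product. The set contains points $(0,a)$, $(1,b)$ and $(c,1)$. The first two give $|a-b|\le\lambda$. After reflecting $S$ if necessary, we may assume $a+b\le1$, so that $a,b\le(1+\lambda)/2$.

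The point $(c,1)$ has horizontal distance at least $1/2$ from one of the first two points, and vertical distance at least $(1-\lambda)/2$ from both. Thus $\lambda\ge(1-\lambda)/4$, that is, $\lambda\ge1/5$. □

**Theorem 1** *Let $g_1,g_2$ be continuous and $M_i=\max_{x\in T_i}|x|$. The relaxations of Proposition 1 satisfy*
$$\delta_g\le10\,e(g,Y)+M_2(11\delta_1+2\rho_1)+M_1(11\delta_2+2\rho_2).$$

*Proof* Put $\eta=M_2\delta_1+M_1\delta_2$. Bound the minimum in $g^o$ from above, and the maximum in $g^u$ from below, by the average of their two entries. Since $[ag_i]^o-[ag_i]^u\le|a|\delta_i$, this gives
$$\delta_g\le\eta+\tfrac12w(T_1)w(T_2).\tag{2}$$
Let $R_i=w(\bar g_i(Y))$. From $w(T_i)-R_i\le2\rho_i$ and $R_i\le w(T_i)\le2M_i$ we obtain
$$w(T_1)w(T_2)\le R_1R_2+4M_2\rho_1+4M_1\rho_2.\tag{3}$$

By Lemma 3 there are $p,p'\in Y$ such that the increments $\Delta_i=g_i(p)-g_i(p')$ satisfy $|\Delta_1\Delta_2|\ge R_1R_2/5$. With $c=(p+p')/2$ and $A_i=(g_i(p)+g_i(p'))/2$,
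$$\frac{\Delta_1\Delta_2}{4}=\Bigl(\frac{g(p)+g(p')}2-g(c)\Bigr)+\bigl(g_1(c)g_2(c)-A_1A_2\bigr).$$
By Lemma 1(a), the first bracket is at most $e(g,Y)$ in absolute value. The same lemma gives $|A_i-g_i(c)|\le\delta_i$, so the second bracket is at most $\eta$ in absolute value. Therefore $R_1R_2\le20(e(g,Y)+\eta)$. Substitution into (3) and (2) completes the proof. □

### 4.3 Relaxation of composition of functions

**Proposition 2** (McCormick's Composition Theorem) [15; 2, Theorem 6] *Let the relaxations of $f$ take values in the range bound $T$, and let $F$ be continuous on $T$. Let $F^u,F^o$ be the envelopes of $F$ on $T$, let $x^{\min}$ minimize $F^u$, and let $x^{\max}$ maximize $F^o$. Then $g=F\circ f$ has the relaxations*
$$g^u=F^u\bigl(\operatorname{mid}\{f^u,f^o,x^{\min}\}\bigr),\qquad g^o=F^o\bigl(\operatorname{mid}\{f^u,f^o,x^{\max}\}\bigr),$$
*where* mid *denotes the median.*

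The following example from [2] shows that these relaxations can converge more slowly than the envelopes of both $f$ and $g$.

*Example 1* Let $Z=[0,1]$, $f(z)=z-z^2-1/4$ and $g=|f|$. Then $g(z)=(z-1/2)^2$, and $\delta_f=e(g,Y)=w(Y)^2/4$ on every interval $Y$. On $Y=[1/2-r,1/2+r]$ the natural interval extension of $f$ is $T=[-2r-r^2,\,2r-r^2]$. With this range bound, $g^o(1/2)\ge F^o(0)=2r-r^3/2$, while $g(1/2)=0$. The convergence is only linear.

We show that the excess of $T$ accounts for the entire loss. A *modulus* of $F$ is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $|F(x)-F(y)|\le\omega(|x-y|)$. Every continuous function on a compact interval has one.

**Lemma 4** *A modulus $\omega$ of $F$ on $T=[a,b]$ is also a modulus of the convex envelope $F^u$.*

*Proof* The functions $F(a)-\omega(x-a)$ and $F(b)-\omega(b-x)$ are convex underestimators of $F$, so they lie below $F^u$. Increments of a convex function over intervals of equal length are nondecreasing. Hence, for $a\le x\le x+t\le b$,
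$$-\omega(t)\le F^u(a+t)-F^u(a)\le F^u(x+t)-F^u(x)\le F^u(b)-F^u(b-t)\le\omega(t).\qquad\square$$

The next lemma is the key step. It bounds the envelope gap of the outer function by that of the composite function.

**Lemma 5** *If $T$ is a range bound of $f$ with excess $\rho_f$, and $\omega$ is a modulus of $F$ on $T$, then*
$$e(F,T)\le e(F\circ f,Y)+2\omega\bigl(e(f,Y)+\rho_f\bigr).$$

*Proof* Let $T=[a,b]$, where we may assume $a<b$. Let $f$ attain its minimum on $Y$ at $p$ and its maximum at $p'$. Let $A:T\to Y$ be the affine map with $A(a)=p$ and $A(b)=p'$.

For $x=(1-t)a+tb\in T$, the number $(1-t)f(p)+tf(p')$ is within $\rho_f$ of $x$. By Lemma 1(a) it is also within $e(f,Y)$ of $f(A(x))$. Hence
$$|F(x)-F(f(A(x)))|\le\omega\bigl(e(f,Y)+\rho_f\bigr)\quad\text{for all }x\in T.$$
Now apply Lemma 1(b) to $F$ and $F\circ f\circ A$, and then Lemma 1(c). □

**Theorem 2** *If $f$ is continuous and $\omega$ is a modulus of $F$ on $T$, the relaxations of Proposition 2 satisfy*
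$$\delta_g\le e(F,T)+\omega(\delta_f)\le e(g,Y)+\omega(\delta_f)+2\omega(\delta_f+\rho_f).\tag{4}$$

*Proof* Fix $z\in Y$. Then $g^u(z)=F^u(x)$ and $g^o(z)=F^o(x')$ for two points $x,x'\in[f^u(z),f^o(z)]$. By Lemma 4,
$$g^o(z)-g^u(z)=\bigl(F^o(x')-F^u(x')\bigr)+\bigl(F^u(x')-F^u(x)\bigr)\le e(F,T)+\omega(\delta_f).$$
The second inequality follows from Lemma 5 and $e(f,Y)\le\delta_f$. □

The first inequality in (4) corresponds to the rule $\min\{\gamma_f,\gamma_F\}$ of [2]. If $F$ has Lipschitz constant $L_F$ and $T$ is $K$-tight, the second becomes
$$e(g,Y)\le\delta_g\le e(g,Y)+(3+2K)L_F\,\delta_f,\tag{5}$$
in which $\gamma_F$ plays no role. In Example 1, midpoint bounds therefore give $\delta_g\le2w(Y)^2$ on every interval, without the rewriting of $f$ in centered form used in [2].

### 4.4 Factorable functions

A *McCormick scheme* processes the factors in order. The variables are their own relaxations, and the other factors are relaxed as in Sects. 4.1–4.3. Once $v_j$ has been relaxed, with gap $\delta_j(Y)$, a range bound $T_j(Y)\subset X_j$ is chosen for it. The scheme is *$K$-tight* if all these bounds are $K$-tight on all its host sets. By Lemma 2, intersecting any range bounds with the midpoint bounds gives a $2$-tight scheme on boxes.

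Put
$$E(Y)=\max_{1\le j\le m}e(v_j,Y).$$

**Theorem 3** *Consider a $K$-tight McCormick scheme.*

(a) *If all univariate functions are Lipschitz, there is a constant $C$, depending only on $K$ and the factorization, such that on every host set*
$$E(Y)\le\max_j\delta_j(Y)\le C\,E(Y).\tag{6}$$

(b) *Let each $F_j$ be Hölder continuous with exponent $\theta_j\in(0,1]$. Define $\Theta_j=1$ for variables, $\Theta_j=\min\{\Theta_i,\Theta_k\}$ for sums and products, and $\Theta_j=\theta_j\Theta_i$ for compositions. Then $\delta_j(Y)\le C\,E(Y)^{\Theta_j}$, with $C$ independent of $Y$.*

*Proof* The lower bound in (6) holds for any relaxations. Let $L_j$ be a Lipschitz constant of $F_j$, and let $M_i=\max_{x\in X_i}|x|$. Define $C_j=0$ for $j\le n$, and otherwise
$$C_j=\begin{cases}|\alpha|C_i+|\beta|C_k&\text{for a sum},\\ 10+(11+2K)(M_kC_i+M_iC_k)&\text{for a product},\\ 1+(3+2K)L_jC_i&\text{for a composition}.\end{cases}$$
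Since $\rho_i\le K\delta_i$, induction with (1), Theorem 1 and (5) gives $\delta_j\le C_jE$. This proves (a) with $C=\max_jC_j$.

For (b), Lemma 1(c) gives $E(Y)\le E(Z)$. Thus $E(Y)^\Theta$ is at most a constant times $E(Y)^{\Theta'}$ whenever $\Theta'\le\Theta$, and the induction goes through as before for sums and products. For a composition, Theorem 2 with $\omega(t)=L_jt^{\theta_j}$ gives $\delta_j\le E+3L_j((1+K)\delta_i)^{\theta_j}$, which completes the induction. □

**Corollary 1** *Under the assumptions of Theorem 3(a), the relaxations of all factors have pointwise (or mean) convergence of order $\gamma$ if and only if the envelopes of all factors do.*

The exponents in Theorem 3(b) cannot be increased in general.

*Example 2* Let $v_2=z^2$, $v_3=v_2-v_2$ and $v_4=|v_3|^\theta$ on $Y=[-r,r]$. Then $E(Y)=r^2$. The relaxations of $v_3$ are $\pm(r^2-z^2)$, and its midpoint bound is $[-r^2,r^2]$. The relaxations of $v_4$ are therefore the constants $0$ and $r^{2\theta}$, so $\delta_4=E^\theta$. A further composition with $|x|^{\theta'}$ gives the gap $E^{\theta\theta'}$, and so on.

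It is natural to ask whether $E(Y)$ could be replaced by $e(g,Y)$ for some other inexpensive method. A standard encoding of satisfiability (cf. [11]) gives a negative answer.

**Proposition 3** *Consider functions $g$ on $Z=[-1,1]^n$ factorized into absolute values and sums with rational coefficients. Suppose a method assigns to each of them relaxations with $\delta_g(Z)\le C_g\,e(g,Z)$ for some finite $C_g$, and computes $g^o(0)$ to within $1/5$ in polynomial time. Then* P = NP.

*Proof* Given a formula in conjunctive normal form, represent its literals by $\pm z_i$ and put
$$g(z)=\max\Bigl\{0,\ \min_{\text{clauses}}\ \max_{\text{literals of the clause}}\pm z_i\Bigr\}.$$
If $g(z)>0$, the signs of $z$ yield a satisfying assignment. An unsatisfiable formula thus has $g\equiv0$, hence $e(g,Z)=0$ and $g^o(0)=0$. A satisfiable formula has $g(p)=1$ at a vertex $p$, and concavity gives $g^o(0)\ge(g(p)+g(-p))/2\ge1/2$. The method distinguishes the two cases. □

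## 5 Quadratic convergence for nonsmooth factors

No scheme for $|z|$ on $[-1,1]$ has pointwise order above one. In this section we show that tight schemes nevertheless retain the quadratic order in the mean and almost everywhere.

**Definition 6** (*Lipschitz d.c. Function*) A function on a compact interval is *Lipschitz d.c.* if it is the difference of two Lipschitz convex functions.

This class contains every continuous function that is $\mathcal C^2$ on each of finitely many closed subintervals covering its domain. It also allows infinitely many kinks.

**Assumption 1** All univariate functions in the factorization of $g=v_m$ are Lipschitz d.c., and the McCormick scheme is $K$-tight.

The following lemma is Hartman's composition theorem [10], expressed through the control functions of Veselý and Zajíček [22]. We include the short proof.

**Lemma 6** *If all univariate functions are Lipschitz d.c., there is a Lipschitz convex function $\varphi$ on $Z$ such that $\varphi+v_j$ and $\varphi-v_j$ are convex for all $j$.*

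*Proof* All factors are Lipschitz. Call a Lipschitz function $\varphi$ a *control* of $v$ if $\varphi\pm v$ are convex. Then $\varphi+\sigma v$ is convex for $|\sigma|\le1$; in particular $\varphi$ is convex. Variables have the control $0$, and a sum has the control $|\alpha|\varphi_i+|\beta|\varphi_k$.

Let $v$ have the control $\varphi$, and let $F=P-Q$ with $P,Q$ convex and $M$-Lipschitz. The function $P$ is a supremum of affine functions with slopes in $[-M,M]$. Hence $P\circ v+M\varphi$ is convex, and so is $Q\circ v+M\varphi$. The sum of these two functions is a control of $F\circ v$.

Products reduce to these cases through $4xy=(x+y)^2-(x-y)^2$. By induction every factor has a control, and the sum of these controls serves for all factors. □

**Theorem 4** *Under Assumption 1 there is a Lipschitz convex function $\Phi:\mathbb R^n\to\mathbb R$ such that $\delta_m(Y)\le e(\Phi,Y)$ on every host set.*

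*Proof* Take $\varphi$ from Lemma 6, and let $\varphi^o$ be its concave envelope on $Y$. Then $v_j+\varphi-\varphi^o$ and $v_j-\varphi+\varphi^o$ are relaxations of $v_j$. (This is the αBB construction [14], with $\varphi$ in place of a quadratic.) Thus $E(Y)\le2e(\varphi,Y)$, and Theorem 3(a) gives $\delta_m(Y)\le e(2C\varphi,Y)$. If $L$ is a Lipschitz constant of $2C\varphi$, then
$$\Phi(x)=\min_{z\in Z}\,\{2C\varphi(z)+L\|x-z\|\}$$
is a convex $L$-Lipschitz extension of $2C\varphi$ to $\mathbb R^n$. □

From now on $L>0$ denotes a Lipschitz constant of $\Phi$.

**Theorem 5** *Let Assumption 1 hold.*

(a) *The scheme for $g$ has mean convergence of order two, with constant $2n^2L/D$.*

(b) *For every $\tau>0$ there is a set $U_\tau\subset Z$ with*
$$\frac{\operatorname{vol}U_\tau}{\operatorname{vol}Z}\le\frac{8n^2L}{D\tau}$$
*such that $\delta_m(Y)\le\tau w(Y)^2$ for every host set not contained in $U_\tau$. In particular, almost every $z\in Z$ has a finite $\tau(z)$ with $\delta_m(Y)\le\tau(z)w(Y)^2$ for all host sets $Y\ni z$.*

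*Proof* Let $\mathbf e_i$ be the unit vectors and put
$$S_i(z,s)=\Phi(z+s\mathbf e_i)+\Phi(z-s\mathbf e_i)-2\Phi(z)\ge0.$$
Let $z\in Y$ and $s\ge\sqrt n\,w(Y)$, so that $Y$ lies in the convex hull of the points $z\pm s\mathbf e_i$. If the affine function $\ell$ supports $\Phi$ at $z$, then $\Phi-\ell$ is convex and nonnegative, and its values at $z\pm s\mathbf e_i$ add up to $S_i(z,s)$. By Lemma 1(d) and Theorem 4,
$$\delta_m(Y)\le\max_iS_i(z,s).\tag{7}$$
On a line parallel to $\mathbf e_i$, the second derivative of $\Phi$ is a nonnegative measure $\nu$ of mass at most $2L$, and
$$S_i(z,s)=\int\max\{0,\,s-|z_i-x|\}\,d\nu(x).\tag{8}$$

(a) By (8), the integral of $S_i(\cdot,s)$ over such a line is at most $2Ls^2$. Its integral over $Z$ is therefore at most $2Ls^2\operatorname{vol}Z/D$. Take $s=\sqrt n\max_kw(Y_k)$ and integrate (7) over each $Y_k$. This gives
$$\sum_k\operatorname{vol}Y_k\;\delta_m(Y_k)\le\sum_{i=1}^n\int_ZS_i(z,s)\,dz\le\frac{2n^2L}{D}\operatorname{vol}Z\,\max_kw(Y_k)^2 .$$

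(b) We use the covering argument of the Hardy–Littlewood maximal inequality. Let $U_{\tau,i}$ be the relatively open set of all $z\in Z$ such that $S_i(z,s)>\tau s^2/n$ for some $s>0$, and put $U_\tau=\bigcup_iU_{\tau,i}$. If $Y$ contains a point outside $U_\tau$, then (7) with $s=\sqrt n\,w(Y)$ gives $\delta_m(Y)\le\tau w(Y)^2$.

Fix a line parallel to $\mathbf e_i$. By (8), each of its points in $U_{\tau,i}$ is the center of an open interval $J$ of length $2s<2n\nu(J)/\tau$. Any compact set of such points is covered by finitely many of these intervals, and in a minimal subcover no point lies in more than two. The line therefore meets $U_{\tau,i}$ in a set of length at most $8nL/\tau$. Integrating over the lines and summing over $i$ gives the volume bound. Finally, $\bigcap_{\tau\in\mathbb N}U_\tau$ is a null set. □

The class of univariate functions in Theorem 5(a) cannot be enlarged, whatever relaxations are used. This follows from a classical argument with second differences.

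**Proposition 4** *If some scheme for a continuous function $F$ on $[a,b]$, $a<b$, has mean convergence of order two, then $F$ is Lipschitz d.c.*

*Proof* Let $s=(b-a)/N$, and let $F_N$ interpolate $F$ linearly between the nodes $x_k=a+ks$. By Lemma 1(a), the slope of $F_N$ changes at an interior node $x_k$ by at most $2\delta_F([x_{k-1},x_{k+1}])/s$. Apply Definition 4 separately to the intervals with even and with odd $k$. The absolute slope changes then add up to at most $V=8\tau(b-a)$. In particular, all slopes are within $V$ of $(F(b)-F(a))/(b-a)$.

Separating the positive from the negative slope changes gives $F_N=P_N-Q_N$, with $P_N,Q_N$ convex, uniformly Lipschitz and $Q_N(a)=0$. By the Arzelà–Ascoli theorem, a subsequence converges to a decomposition of $F$. □

## 6 Number of host sets

We now count the host sets needed to reduce the gap to $\varepsilon\in(0,1]$ on all of $Z$, including the kinks. The implied constants depend on $Z$, $K$ and the factorization, but not on $\varepsilon$. The first result combines Theorem 4 with the construction of Dudley [9] and of Bronshtein and Ivanov [5] for approximating convex bodies.

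**Theorem 6** *Let Assumption 1 hold for a scheme whose host sets include all polytopes in $Z$. Then $Z$ can be partitioned into $O(\varepsilon^{-n/2})$ polytopes $Y$ with $\delta_m(Y)\le\varepsilon$.*

*Proof* Choose a grid $G$ of $O(\varepsilon^{-n/2})$ points such that every point within distance $L$ of $Z$ is within $2\sqrt\varepsilon$ of $G$. For $x\in G$ let $p_x$ minimize $\Phi(p)+\|p-x\|^2/2$ over $\mathbb R^n$. Then $\sigma_x=x-p_x$ is a subgradient of $\Phi$ at $p_x$. Let $\ell_x$ be the corresponding supporting affine function.

Take $z\in Z$ and a subgradient $\sigma$ of $\Phi$ at $z$. Since $\|\sigma\|\le L$, some $x\in G$ satisfies $\|z+\sigma-x\|\le2\sqrt\varepsilon$. Using $\langle a,b\rangle\le\|a+b\|^2/4$, we get
$$\Phi(z)-\ell_x(z)\le\langle\sigma-\sigma_x,\,z-p_x\rangle\le\tfrac14\|z+\sigma-x\|^2\le\varepsilon.$$
Thus $\max_x\ell_x\le\Phi\le\max_x\ell_x+\varepsilon$ on $Z$. The regions of linearity of $\max_x\ell_x$ partition $Z$ into at most $|G|$ polytopes. On each of them, Lemma 1(d) and Theorem 4 give $\delta_m\le\varepsilon$. □

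For boxes, consider the *bisection procedure*, which starts from $Z$ and halves all edges of every box with $\delta_m>\varepsilon$. The count for $n=1$ matches the rate of the sandwich algorithm for convex functions [19]. For $n=2$, a count level by level loses a logarithm. Its removal is analogous to the weak-type estimate of Cohen et al. [7], although convexity permits a short direct proof.

**Theorem 7** *Under Assumption 1, the bisection procedure generates $O(\varepsilon^{-1/2})$ boxes if $n=1$, and $O(\varepsilon^{1-n})$ boxes if $n\ge2$.*

*Proof* It suffices to count the subdivided boxes. Let $N_k$ be the number of those with diameter $2^{-k}w(Z)$. Theorem 5(a) gives
$$N_k\le\min\{2^{kn},\ c_1\,2^{k(n-2)}/\varepsilon\}$$
for a constant $c_1$. Moreover $\delta_m(Y)\le e(\Phi,Y)\le Lw(Y)$, so $N_k=0$ once $2^k\ge Lw(Z)/\varepsilon$. Summing over $k$ proves the claim for $n=1$ and for $n\ge3$.

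Let $n=2$. By mollification, choose a smooth convex $L$-Lipschitz function $\Psi$ with $|\Psi-\Phi|\le\varepsilon/4$. By Lemma 1(b), every subdivided box has $e(\Psi,Y)>\varepsilon/2$.

Let $\mu$ be the measure whose density is the Laplacian of $\Psi$. Let $B(y,r)$ be the disc of radius $r$ about $y$, and let $I(y,r)$ be the mean of $\Psi$ over its boundary. The function $I(y,\cdot)$ is convex, and the divergence theorem gives $\mu(B(y,r))=2\pi r\,\partial_rI(y,r)$. Hence
$$r\mapsto\mu(B(y,r))/r\quad\text{is nondecreasing and at most }2\pi L.\tag{9}$$

Let $Y$ be a subdivided box with center $c$ and diameter $d$. The difference between $\Psi$ and its tangent plane at $c$ is nonnegative and subharmonic. On $Y\subset B(c,d/2)$, the Poisson formula bounds it by three times its mean over the boundary of $B(c,d)$. Therefore
$$\frac\varepsilon2<e(\Psi,Y)\le3\bigl(I(c,d)-I(c,0)\bigr)\le3d\,\partial_rI(c,d)=\frac3{2\pi}\,\mu(B(c,d)).$$
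Thus $\mu(B(c,d))>\varepsilon$. Define
$$\chi_Y(y)=\max\{0,\,2-\|y-c\|/d\},\qquad b_Y=\int\chi_Y\,d\mu>\varepsilon.$$
The number of subdivided boxes equals
$$\int\sum_Y\frac{\chi_Y(y)}{b_Y}\,d\mu(y),\tag{10}$$
where the sum runs over these boxes.

Fix $y$, and consider a term with $t=\chi_Y(y)>0$. Then $B(c,d)\subset B(y,3d)$. Hence there is a smallest radius $r>0$ with $\mu(B(y,r))=\varepsilon$. It depends only on $y$ and satisfies $r\le3d$. We claim that
$$b_Y\ge\varepsilon\,\frac{t^2d}{4r}.\tag{11}$$
If $td/2\ge r$, then $\mu(B(y,td/2))\ge\varepsilon td/(2r)$ by (9), and $\chi_Y\ge t/2$ on this disc, which gives (11). If $td/2<r$, then $t\le2$ implies $t^2d/(4r)<1$, and (11) follows from $b_Y>\varepsilon$.

The geometric mean of (11) and $b_Y>\varepsilon$ yields
$$\frac{\chi_Y(y)}{b_Y}\le\frac2\varepsilon\sqrt{\frac rd}.$$
For each diameter $d$, the number of boxes with $\chi_Y(y)>0$ is bounded in terms of the aspect ratio of $Z$. The diameters that contribute belong to a geometric sequence and are at least $r/3$. The integrand in (10) is therefore at most $c_2/\varepsilon$, with $c_2$ depending only on $Z$. It vanishes outside a disc of radius $3w(Z)$, whose measure is at most $6\pi Lw(Z)$ by (9). Hence (10) is $O(1/\varepsilon)$. □

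Theorem 7 also bounds the number of nodes when $g$ is minimized over $Z$ to tolerance $\varepsilon$ by branch-and-bound with this subdivision. Indeed, if $\delta_m(Y)\le\varepsilon$, evaluating $g$ at a minimizer of $g^u$ gives an upper bound within $\varepsilon$ of the lower bound on $Y$, and the node is fathomed.

## 7 Illustrative examples

The first example shows that Theorems 3(a), 5 and 7 fail for natural interval extensions.

*Example 3* Let $g(z)=\bigl|\,|z|-z\,\bigr|$ on $Z=[-1,1]$. On an interval $Y\subset[0,1]$ all factors are affine. Thus $E(Y)=0$, and every tight scheme is exact there. The natural interval extension of $|z|-z$, however, is $[-w(Y),w(Y)]$. It leads to $g^u\equiv0$ and $g^o\equiv w(Y)$.

The convergence is then only linear at every point of $(0,1)$, and hence also in the mean. If $g(z_1)$ is regarded as a function on $[-1,1]^n$, the bisection procedure generates at least a constant times $\varepsilon^{-n}$ boxes.

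The remaining examples show that the exponents of Sect. 6 cannot be improved, even with envelopes.

*Example 4* Let $g(z)=\|z\|^2$. Lemma 1(a) gives $e(g,Y)\ge w(Y)^2/4$. A host set with gap at most $\varepsilon$ thus has diameter at most $2\sqrt\varepsilon$, and at least a constant times $\varepsilon^{-n/2}$ such sets are needed to cover $Z$. This matches Theorem 6, and Theorem 7 for $n\le2$.

*Example 5* Let $n\ge2$, $\sigma(z)=z_1+\dots+z_n$ and $g=|\sigma|$ on $[-1,1]^n$. Suppose a box $Y$ meets the hyperplane $H=\{\sigma=0\}$, and write $\bar\sigma(Y)=[-a,b]$ with $a,b\ge0$. Lemma 1(a), applied along the main diagonal of $Y$, gives $e(g,Y)\ge2ab/(a+b)\ge\min\{a,b\}$ whenever $a+b>0$.

If the gap is at most $\varepsilon$, then $a\le\varepsilon$ or $b\le\varepsilon$. Accordingly, $Y\cap H$ lies within distance $\varepsilon$ of the lower or the upper vertex of $Y$. Covering $H\cap Z$ therefore requires at least a constant times $\varepsilon^{1-n}$ boxes, which matches Theorem 7.

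## 8 Conclusions and future work

With univariate envelopes and tight range bounds, the McCormick relaxations of a factorization with Lipschitz univariate functions converge as fast as the envelopes of its factors, taken jointly. Range tightening can thus raise the convergence order when nonsmooth functions are present. Table 1 compares the resulting guarantees with those that follow from [2].

**Table 1** Guarantees for McCormick schemes built from univariate envelopes

| Quantity | From [2], first-order range bounds | Tight range bounds |
|---|---|---|
| Pointwise order of $g=g_1g_2$, Lipschitz factors | $\min\{\gamma_1,\gamma_2,2\}$ | $\min\{\gamma_1,\gamma_2,\gamma_g^{env}\}$ |
| Pointwise order of $g=F\circ f$, Lipschitz factors | $\min\{\gamma_f,\gamma_F\}$ | $\min\{\gamma_f,\gamma_g^{env}\}$ |
| The same, $F$ Hölder with exponent $\theta<1$ | Not covered | $\min\{\theta\gamma_f,\gamma_g^{env}\}$ |
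| Order in the mean and almost everywhere | $1$ | $2$ |
| Boxes for gap $\varepsilon$ | $O(\varepsilon^{-n})$ | $O(\varepsilon^{-\max\{n/2,n-1\}})$ |
| Polytopes for gap $\varepsilon$ | $O(\varepsilon^{-n})$ | $O(\varepsilon^{-n/2})$ |

Here $\gamma_g^{env}$ is the pointwise order of the envelopes of $g$, which no scheme can exceed. The last three rows assume Lipschitz d.c. univariate functions.

Several questions remain open. The constant obtained in Theorem 3 can grow exponentially with the depth of the factorization, and its best value is not determined here. The partition of Theorem 6 is constructed from $\Phi$, and it would be useful to reach the same count by a branching rule that uses only the relaxations. Minimizers of nonsmooth functions often lie on kinks, so Theorem 5 does not by itself exclude the cluster effect. Finally, Lemma 5 relies on the outer function being univariate, and an extension to the multivariate relaxations of [21] would need a different argument.

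## References

1. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
2. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
3. Bompadre, A., Mitsos, A., Chachuat, B.: Convergence analysis of Taylor models and McCormick-Taylor models. J. Glob. Optim. **57**, 75–114 (2013)
4. Bonnesen, T., Fenchel, W.: Theorie der konvexen Körper. Springer, Berlin (1934)
5. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
6. Cao, H., Song, Y., Khan, K.A.: Convergence of subtangent-based relaxations of nonlinear programs. Processes **7**, 221 (2019)
7. Cohen, A., DeVore, R., Petrushev, P., Xu, H.: Nonlinear approximation and the space $BV(\mathbb R^2)$. Am. J. Math. **121**, 587–628 (1999)
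8. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. **5**, 253–265 (1994)
9. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
10. Hartman, P.: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
11. Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: An efficient SMT solver for verifying deep neural networks. In: Computer Aided Verification, pp. 97–117. Springer (2017)
12. Khan, K.A., Watson, H.A.J., Barton, P.I.: Differentiable McCormick relaxations. J. Glob. Optim. **67**, 687–729 (2017)
13. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. Math. Program. **136**, 325–351 (2012)
14. Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)
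15. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
16. Mitsos, A., Chachuat, B., Barton, P.I.: McCormick-based relaxations of algorithms. SIAM J. Optim. **20**, 573–601 (2009)
17. Najman, J., Mitsos, A.: Convergence analysis of multivariate McCormick relaxations. J. Glob. Optim. **66**, 597–628 (2016)
18. Najman, J., Mitsos, A.: Tighter McCormick relaxations through subgradient propagation. J. Glob. Optim. **75**, 565–593 (2019); arXiv:1710.09188
19. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
20. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**, 569–606 (2011)
21. Tsoukalas, A., Mitsos, A.: Multivariate McCormick relaxations. J. Glob. Optim. **59**, 633–662 (2014)
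22. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Diss. Math. **289** (1989)
23. Zha, Y., Villanueva, M.E., Houska, B., Chachuat, B.: Relaxation via separable estimators: Arithmetic and implementation. arXiv:2605.10854 (2026)
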